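# Compact groups and perfectly discriminating neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An invariant neural network discriminates perfectly if its output determines the orbit of its input. For a continuous group, the general methods of telling orbits apart have a cost exponential in the dimension of the group, which for the orthogonal group $O(d)$ is about $d^2/2$. We reduce this exponent to $O(d\log d)$. For tensors of bounded order, and any subgroup of $O(d)$ defined by such tensors, we construct a finite network with $2^{O(d\log d)}$ nodes which is exactly invariant and separates every pair of orbits.

As a consequence, orthogonal and unitary equivalence of tensors can be decided in randomized time $2^{O(d\log d)}$ in the worst case.

## 1. Introduction

A classifier which is to ignore a group of transformations has two duties. It must give equal outputs on patterns in the same orbit, and it should be able to give different outputs on patterns in different orbits.

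Wood and Shawe-Taylor [23] showed how to meet the first duty for every finite linear group. They left two matters open: discriminability, which is the second duty, and the extension to continuous groups, where they expected only approximate invariance. This paper treats the two together. We obtain exact invariance and perfect discriminability under $O(d)$ with a number of nodes polynomial in $d!$, the order of its subgroup of permutation matrices.

The rest of this section gives background and notation. Section 2 defines the outputs of our networks and states the main theorem. Section 3 shows that a bounded number of generic vectors reveal a tensor through polynomials of low degree. Section 4 removes the dependence on these vectors by averaging, and shows how to compute the average. Section 5 gives an example, Section 6 draws the computational consequences, and Section 7 sums up. One lemma on compact Lie groups is proved in Appendix A.

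### 1.1. Feedforward networks

A *feedforward network* is a finite acyclic directed graph with real weights on its edges. Each node other than an input forms the weighted sum of the values leading into it, subtracts a threshold and applies an activation function. The *size* of the network is its number of nodes.

Our hidden nodes use the activation function $z\mapsto z^2$, and our output nodes use the identity. Since $4yz=(y+z)^2-(y-z)^2$, a multiplication costs two hidden nodes. The logistic function is considered in Section 6.

A network computing a map $F$ is *invariant* under a group $G$ if $F(gx)=F(x)$ for all $g\in G$ and all inputs $x$. It *discriminates perfectly* if $F(x)=F(x')$ implies $x'\in Gx$.

### 1.2. Group Representation Networks and later work

In a Group Representation Network (GRN) [23], every layer carries a representation, the weight matrices intertwine these representations, and the activation functions commute with them. Discriminability was first studied for the permutation case in [21].

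Theorem 2.4 of [23] shows, under a mild hypothesis, that a non-affine activation function commutes only with representations by monomial matrices. A compact connected group has no non-trivial real representation of this kind. One response is to use layers with a continuum of nodes, as in [14]. Another is to feed invariant polynomials into an ordinary network [24]. For inputs of dimension $n$, as few as $2n+1$ invariants separate orbits [1, 9], but these results do not make the invariants cheap to compute.

For tensors of fixed order at least three, the best general bounds known to us are exponential in $d^2$. This is true of Derksen's degree bound [7]. It is also true of the time needed merely to decide whether $gx=x'$ has an orthogonal solution, using real algebraic geometry [19]. That decision problem includes graph isomorphism and local unitary equivalence of quantum states; see [5, 16]. Much better results are available for matrices [18], for random tensors [6] and for point clouds [12]. Over a finite field $\mathbb F_q$, the analogous problem for the general linear group has been solved in time $q^{\tilde O(d^{3/2})}$ [13].

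Our method resembles the individualization and refinement used in isomorphism testing: fix a few vectors and see what they determine. The closest geometric work is that of Mendes and Radeschi [17], who recover an isometry from gradients of invariants at several vectors, in cases where those gradients span the space. We make no such assumption. Other borrowed ideas are credited where they occur.

### 1.3. Definitions and notation from multilinear algebra

Let $V=\mathbb R^d$ with $d\ge2$. A *pattern* is a list $x=(T_1,\dots,T_s)$ of tensors, that is, multilinear forms on $V$. Their orders are fixed and lie between $1$ and $t$. As $t$ is only an upper bound, we take $t\ge4$. The group $O(V)$ acts on patterns by change of variables.

Filling all but one of the slots of some $T_i$ with vectors leaves a linear form, which we identify with a vector. The resulting multilinear maps are the *products* of $x$. Filling all but two slots leaves an operator on $V$, which we call a *multiplier*. The two slots may be taken in either order, so the transpose of a multiplier is a multiplier with the same arguments.

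A subspace $W$ is *closed* if it contains every product of its own vectors. Multipliers with arguments in a closed subspace $W$ preserve $W$, and hence $W^\perp$. For a tuple $\mathbf u$ of vectors, $W(\mathbf u)$ denotes the smallest closed subspace containing them.

A *term* is a formal expression built from vector variables $u_1,u_2,\dots$ by products. Its *size* is the number of products in it. Thus $W(\mathbf u)$ is spanned by the values of the terms at $\mathbf u$.

We extend the inner product bilinearly to $V_{\mathbb C}=\mathbb C^d$. A property is *generic* if it holds outside a proper algebraic subset. The following constants are used throughout:

$$b=2t+6,\qquad j=b+t+1,\qquad k=j+t,$$
$$N=kd,\qquad D=2t^2d^2N,\qquad m=2D^N.$$

Note that $b$, $j$ and $k$ do not depend on $d$. A term is *short* if its size is at most $N$.

## 2. Moment Networks

**Definition 2.1.** The *tests* are the following polynomials in a pattern $x$ and a tuple $\mathbf u\in V^k$:

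1. the inner products $\langle\phi,\phi'\rangle$ of terms of size at most $tN$;
2. the traces $\operatorname{tr}(B_1\cdots B_r)$ with $0\le r\le2d^2$, where each $B_i$ is a multiplier whose arguments are short terms.

We gather the tests into one family with a parameter vector $\alpha$:

$$\psi_\alpha(x,\mathbf u)=\sum_{\phi,\phi'}\alpha_{\phi\phi'}\langle\phi,\phi'\rangle+\operatorname{tr}\prod_{l=1}^{2d^2}\Big(\alpha_lI+\sum_B\alpha_{lB}B\Big).\tag{1}$$

Here $\phi$, $\phi'$ and $B$ range as in the definition. The family contains every test and every constant, and it is closed under scalar multiplication. A term of size $n\ge1$ has at most $tn$ occurrences of variables, so $\psi_\alpha$ has degree at most $D$ in each of $x$, $\mathbf u$ and $\alpha$.

**Definition 2.2.** For $\theta=(\alpha^0,\dots,\alpha^{2N+1})$, put

$$F_\theta(x)=\mathbb E\Big[\Big(\sum_{i=0}^{2N+1}\psi_{\alpha^i}(x,\mathbf u)\Big)^m\Big],\tag{2}$$

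where $\mathbf u$ is a standard Gaussian vector in $V^k$. A *Moment Network* is a feedforward network whose outputs have this form, possibly with some of the tensors held fixed.

We have $\psi_\alpha(gx,g\mathbf u)=\psi_\alpha(x,\mathbf u)$ for $g\in O(V)$, so $F_\theta$ is invariant. This is the mechanism of a GRN: there is one node for each $\mathbf u$, the group permutes these nodes, and the output averages them. Our main theorem says that this infinite layer loses no information, and that a finite network can evaluate its average exactly.

**Theorem 2.3.** *Let $G\le O(d)$ be the stabilizer of a list $a$ of tensors, and let $X$ be a $G$-stable linear space of patterns. Suppose that $a$ and a pattern in $X$ together contain $s$ tensors, all of order at most $t$.*

*Then there is a Moment Network on $X$ which is invariant under $G$ and discriminates perfectly. It has $2\dim X+1$ outputs, each a polynomial of degree $(td)^{O(td)}$, and its size is $(std)^{O(t^3d)}$. The implied constants are absolute.*

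For fixed $t$, and $s$ polynomial in $d$, the size is $2^{O(d\log d)}$. Tensors of order at most four define the orthogonal, unitary and compact symplectic groups, their direct products, and the groups of permutation and signed permutation matrices. Nothing is assumed about the input pattern or its stabilizer.

The proof is completed in Section 4.3.

## 3. Subspaces generated by a few vectors

Fix a real pattern $x$. A tuple $\mathbf u\in V^j$ is *regular* if $\dim W(\mathbf u)$ is as large as possible. This is an open and generic condition.

Let $R(\mathbf u)$ be the reflection which equals $I$ on $W(\mathbf u)$ and $-I$ on its orthogonal complement. If the columns of $\Phi$ are terms whose values form a basis of $W(\mathbf u)$ at a regular tuple, then near that tuple

$$R=2\Phi(\Phi^{\mathrm T}\Phi)^{-1}\Phi^{\mathrm T}-I.\tag{3}$$

### 3.1. The reflection theorem

A bounded number of vectors need not generate $V$; the zero pattern is an example. We show that such a failure is always caused by a symmetry of the pattern. We need one fact about compact groups.

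**Lemma 3.1.** *Let $K$ be a compact group of linear isometries of a Euclidean space $W$. There is a dense set of $\mathbf p\in W^b$ with the following property. Every $K$-invariant polynomial on $W^t$ is a polynomial in linear and quadratic forms on $W^t$ which are invariant under the stabilizer $K_{\mathbf p}$.*

This is proved in Appendix A. The next argument extends invariants from a subspace to the whole space, in the manner of the Luna–Richardson theorem [15], although no group acting on $V$ is given in advance.

**Theorem 3.2.** *If $\mathbf u\in V^j$ is regular, then $R(\mathbf u)$ fixes $x$.*

**Proof.** Put $W=W(\mathbf u)$. Let $K$ be the group of linear isometries of $W$ which preserve the restriction of every tensor of $x$.

All tuples in $W^j$ close to $\mathbf u$ are regular and generate $W$. We may therefore assume that $\mathbf u=(\mathbf p,\mathbf q)$, where $\mathbf p\in W^b$ is as in Lemma 3.1 and $\mathbf q\in W^{t+1}$. Choose a product $\Omega\subset V^{t+1}$ of open balls about $q_1,\dots,q_{t+1}$, so small that $(\mathbf p,\mathbf v)$ is regular for all $\mathbf v\in\Omega$. Write $W_{\mathbf v}=W(\mathbf p,\mathbf v)$.

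1. *Transport.* Along a path $\mathbf v(\tau)$ in $\Omega$ starting at $\mathbf q$, parallel transport gives isometries $\iota_\tau:W\to W_{\mathbf v(\tau)}$. They are determined by
$$\iota_0=\mathrm{id},\qquad \dot\iota_\tau w\perp W_{\mathbf v(\tau)}\quad(w\in W).$$
Explicitly, $\dot\iota=\dot P\iota$, where $P$ is the orthogonal projection onto $W_{\mathbf v(\tau)}$.

   The vectors of $\mathbf p$ lie in every $W_{\mathbf v}$, so $\iota_\tau$ fixes them. For a tensor $T$ of $x$, each summand in the derivative of $T(\iota_\tau w_1,\iota_\tau w_2,\dots)$ is the inner product of some $\dot\iota_\tau w_i$ with a product of vectors of $W_{\mathbf v(\tau)}$. That subspace is closed, so the derivative vanishes. Hence $\iota_\tau$ preserves the tensors. It follows that the transports along two paths with the same endpoint differ by an element of $K_{\mathbf p}$.

2. *Extension.* For a $K_{\mathbf p}$-invariant polynomial $h$ on $W^t$, define
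$$\tilde h(\mathbf v)=h(\iota^{-1}v_1,\dots,\iota^{-1}v_t),$$
where $\iota$ is the transport along any path to $\mathbf v$. By step 1 this is a well-defined smooth function on $\Omega$. The assignment $h\mapsto\tilde h$ respects sums and products, and it sends $T|_W$ to $T$.

   Along a path, $\iota^{-1}v_i=\iota^{\mathrm T}v_i$ has derivative $\iota^{\mathrm T}\dot v_i$, because $\dot\iota^{\mathrm T}v_i=0$. Thus $\tilde h$ does not depend on $v_{t+1}$, and
$$\nabla_{v_i}\tilde h(\mathbf v)\in W_{\mathbf v}\qquad(1\le i\le t).\tag{4}$$

3. *The extension is a polynomial.* Let $h$ be homogeneous of degree $e$. Replacing $v_i$ by $v_i+\tau v_{t+1}$, for some $i\le t$, does not change $W_{\mathbf v}$. The transport is therefore constant along this line, and $\tilde h$ has degree at most $e$ in $\tau$.

   The direction $v_{t+1}$ ranges over an open ball independently of $v_1,\dots,v_t$. Hence all derivatives of $\tilde h$ of order $e+1$ in $v_i$ vanish. This holds for each $i$, so $\tilde h$ agrees on $\Omega$ with a polynomial on $V^t$. Scaling $\mathbf v$ also leaves $W_{\mathbf v}$ unchanged, so this polynomial is homogeneous of degree $e$.

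4. *Degrees one and two.* For $\mathbf v\in\Omega\cap W^{t+1}$ we have $W_{\mathbf v}=W$. By (4), the gradient of $\tilde h$ maps an open subset of $W^t$ into $W^t$, and hence maps all of $W^t$ into $W^t$.

   If $e=1$, this says that $\tilde h$ is the inner product with an element of $W^t$. If $e=2$, it says that the symmetric operator defining $\tilde h$ preserves $W^t$. In either case $\tilde h$ is invariant under $R(\mathbf u)$.

By Lemma 3.1, each $T|_W$ is a polynomial in $K_{\mathbf p}$-invariant forms $h$ of degrees one and two. Then $T$ is the same polynomial in their extensions $\tilde h$, so $R(\mathbf u)$ fixes $T$. □

If $W(\mathbf u)\ne V$, then $R$ is not locally constant, as we see by moving $u_1$ out of $W(\mathbf u)$. In particular, when $x$ has a finite stabilizer, $j$ generic vectors generate $V$, however large $d$ may be.

### 3.2. Reducing the size of the terms

Generating $W(\mathbf u)$ one product at a time can lead to terms of exponential size. With $t$ spare vectors, linear size is enough. The proof combines the commutator method of Ben-Or and Cleve [3] with the rank argument for Lie brackets familiar from control theory [11].

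For $\mathbf u\in V_{\mathbb C}^k$, let $U(\mathbf u)$ be the span of the values of the short terms.

**Theorem 3.3.** *For generic $\mathbf u\in V_{\mathbb C}^k$ we have $W(u_1,\dots,u_j)\subseteq U(\mathbf u)$.*

**Proof.** For a term $\phi$, let $\phi\,\partial_l$ be the vector field on $V^k$ which moves $u_l$ with velocity $\phi(\mathbf u)$ and leaves the other vectors at rest. Call it *basic* if $\phi$ has size at most one. We have

$$[\phi\,\partial_i,\phi'\partial_l]=(D_i\phi'\cdot\phi)\,\partial_l-(D_l\phi\cdot\phi')\,\partial_i.$$

Here $D_i\phi'\cdot\phi$ is the sum of the terms obtained by substituting $\phi$ for one occurrence of $u_i$ in $\phi'$. So the components of a bracket of $n$ basic fields are linear combinations of terms of size at most $n$.

Let $\mathcal L_n$ be the span, over the field of rational functions on $V^k$, of the nested brackets $[\xi_1,[\xi_2,[\dots,\xi_r]]]$ of $r\le n$ basic fields. These spaces form an increasing chain in a space of dimension $N$. Suppose $\mathcal L_{n+1}=\mathcal L_n$. The identity

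$$[\xi,f\eta]=(\xi f)\eta+f[\xi,\eta]$$

then shows that $\mathcal L_n$ is stable under brackets with basic fields, so the chain has stopped. Hence $\mathcal L_N$ contains the whole Lie algebra generated by the basic fields.

We claim that this Lie algebra contains $\phi\,\partial_l$ whenever $\phi$ is a term in $u_1,\dots,u_j$ and $l>j$. This is clear for size at most one. Otherwise write $\phi=\mu(\phi_1,\dots,\phi_r)$, where $\mu$ is a product and $r\le t-1$. Choose distinct indices $i_1,\dots,i_r$ in $\{j+1,\dots,k\}\setminus\{l\}$. The terms $\phi_1,\dots,\phi_r$ involve none of the spare vectors, so

$$\big[\phi_r\partial_{i_r},\big[\dots,[\phi_1\partial_{i_1},\ \mu(u_{i_1},\dots,u_{i_r})\,\partial_l]\dots\big]\big]=\phi\,\partial_l.$$

The claim follows by induction on size.

Thus every term in $u_1,\dots,u_j$ is a combination of short terms with rational functions as coefficients. Apply this to finitely many terms whose values generically form a basis of $W(u_1,\dots,u_j)$, and exclude the zeros of the denominators. □

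### 3.3. Recovering a pattern from its tests

The next theorem allows complex tuples, since these are what Section 4 will supply. Its use of traces follows the classical treatment of tuples of matrices [18].

**Theorem 3.4.** *To each real pattern $x$ one can assign a non-empty Zariski-open set $\mathcal O_x\subset V_{\mathbb C}^k$ with the following property. If $\mathbf u\in\mathcal O_x$, $\mathbf u'\in\mathcal O_{x'}$, and every test takes the same value at $(x,\mathbf u)$ as at $(x',\mathbf u')$, then $x'\in O(V)x$.*

**Proof.** Write $W=W(u_1,\dots,u_j)$ and $U=U(\mathbf u)$. Let $U^+$ be the span of the terms of size at most $tN$; these include all products of short terms. Let $\mathcal A$ be the unital algebra generated by the multipliers with arguments in $W$. We choose $\mathcal O_x$ so that on it:

- (a) $(u_1,\dots,u_j)$ is regular and $W\subseteq U$;
- (b) the bilinear form is non-degenerate on $W$ and on $U^+$;
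- (c) $\mathcal A$ is semisimple.

Condition (a) is generic by Theorem 3.3. Each of $W$, $U^+$ and $\mathcal A$ is spanned by a family of vectors depending polynomially on $\mathbf u$, with real coefficients. Choose a subfamily which is generically a basis, and give matrices the form $\operatorname{tr}(AB^{\mathrm T})$. The Gram determinant of the subfamily is positive at generic real points, so it is non-zero at generic complex points. This gives (b). As $\mathcal A$ is closed under transposition, it also shows that $\operatorname{tr}(AB)$ is non-degenerate on $\mathcal A$, which gives (c).

Now suppose that the tests agree, and use primes for the objects belonging to $(x',\mathbf u')$.

1. *An isometry on $W$.* By (b) and the equality of inner products, the assignment $\phi(\mathbf u)\mapsto\phi(\mathbf u')$ defines an isometry $\iota:U^+\to U'^+$. It respects all products with arguments in $U$. Since $W\subseteq U$ is closed, induction on terms shows that $\iota W=W'$.

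2. *An isometry on $W^\perp$.* Pair each multiplier $B$ of $x$ having arguments in $W$ with the corresponding multiplier $B'$ of $x'$, whose arguments are their images under $\iota$. The pairs $(B,B')$ generate a unital algebra of dimension at most $2d^2$, which is therefore spanned by words of length at most $2d^2$. By the trace tests and multilinearity, the two components of every element have equal traces.

   This algebra has two actions on $V_{\mathbb C}$. They have equal characters, and by (c) they are semisimple. The submodules $W$ and $W'$ are isomorphic through $\iota$. So $W^\perp$ and $W'^\perp$ have equal characters, and there is a module isomorphism $\gamma:W^\perp\to W'^\perp$.

   The generators are closed under transposition, so $\gamma^{\mathrm T}\gamma$ commutes with the action. Choose a square root $\sigma$ of $\gamma^{\mathrm T}\gamma$ which is a polynomial in it. Then $\gamma\sigma^{-1}$ is an isometric module isomorphism.

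3. *Agreement to first order.* Put $g=\iota|_W\oplus\gamma\sigma^{-1}\in O(V_{\mathbb C})$, and let $y=g^{-1}x'$, a complex pattern. For arguments in $W$, the patterns $x$ and $y$ have the same products and the same multipliers.

   By the chain rule, every term in the first $j$ variables has the same value and the same derivative at $(u_1,\dots,u_j)$ for $x$ as for $y$. This tuple is regular for both patterns. By (3), the reflections $R_x$ and $R_y$ also have the same value and derivative there.

   Theorem 3.2 is an identity of rational functions, so it remains true at complex points where (3) is defined. Applying it to $x$ and to $x'$, we see that near this tuple $R_x$ fixes $x$ and $R_y$ fixes $y$.

4. *Common symmetries.* Let $H$ be the subgroup of $O(V_{\mathbb C})$ fixing both $x$ and $y$. Take any $n_1,\dots,n_j\in W^\perp$, and let $\dot R$ be the common derivative of the two reflections along the path $u_i+\tau n_i$. Then $Z=\frac12\dot RR$ lies in the Lie algebra of $H$. Differentiating
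$$R(\tau)(u_i+\tau n_i)=u_i+\tau n_i$$
gives $Zu_i=n_i$ for all $i\le j$.

   The action map $H\times W^j\to V_{\mathbb C}^j$ is therefore a submersion at $(I,u_1,\dots,u_j)$, and its image contains an open set. Regard the tensors as polynomials on $V_{\mathbb C}^j$, which is possible as $j\ge t$. Those of $x$ and $y$ agree on $W^j$ and are $H$-invariant, so they agree on this open set. Hence $x=y$.

We have shown that $x'=gx$ with $g\in O(V_{\mathbb C})$. Since $O(V)$ is Zariski-dense in $O(V_{\mathbb C})$, all $O(V)$-invariant polynomials agree at $x$ and $x'$. These polynomials separate the real orbits of a compact group, so $x'\in O(V)x$. □

## 4. Discriminability and network size

### 4.1. Moments separate orbits

We use a standard dimension argument, versions of which underlie [1, 9].

**Lemma 4.1.** *Let $P(z,\alpha)$ be a polynomial, where $z\in\mathbb C^n$. There are integer vectors $\alpha^1,\dots,\alpha^{n+1}$ such that, for every $z$, the equations $P(z,\alpha^i)=0$ imply $P(z,\alpha)=0$ for all $\alpha$.*

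**Proof.** Let $Z$ be the set on which $P(\cdot,\alpha)$ vanishes for all $\alpha$. Having chosen some of the $\alpha^i$, consider the irreducible components of their common zero set which are not contained in $Z$. For generic $\alpha$, and hence for some integer $\alpha$, the polynomial $P(\cdot,\alpha)$ vanishes identically on none of them. Choosing this $\alpha$ next lowers the largest dimension of such a component. After $n+1$ choices none remains. □

**Theorem 4.2.** *If $x$ and $x'$ are real patterns with $F_\theta(x)=F_\theta(x')$ for all $\theta$, then $x'\in O(V)x$.*

**Proof.** Apply Lemma 4.1 to $\psi_\alpha(x,\mathbf u)-\psi_\alpha(x',\mathbf u')$, with $z=(\mathbf u,\mathbf u')\in\mathbb C^{2N}$. The resulting parameters define maps

$$\Psi=\big(\psi_{\alpha^i}(x,\cdot)\big)_{i=1}^{2N+1},\qquad \Psi'=\big(\psi_{\alpha^i}(x',\cdot)\big)_{i=1}^{2N+1}.$$

These have real coefficients and degree at most $D$. If $\Psi(\mathbf u)=\Psi'(\mathbf u')$, then all tests agree at $(x,\mathbf u)$ and $(x',\mathbf u')$.

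For suitable $\theta$, the hypothesis reads

$$\mathbb E(\beta_0+\beta\cdot\Psi)^m=\mathbb E(\beta_0+\beta\cdot\Psi')^m,$$

with $\beta_0$ and $\beta$ arbitrary. Comparing coefficients shows that $\Psi$ and $\Psi'$ have the same mixed moments up to order $m$. In particular $\mathbb E\,Q(\Psi)^2=\mathbb E\,Q(\Psi')^2$ for every real polynomial $Q$ of degree at most $D^N$. Such a $Q$ therefore vanishes on the image of $\Psi$ exactly when it vanishes on that of $\Psi'$. Taking real and imaginary parts gives the same conclusion for complex $Q$.

The Zariski closures of the two complex images are irreducible varieties, of degree at most $D^N$ by Bézout's inequality. An irreducible affine variety of degree $\delta$ is the common zero set of polynomials of degree at most $\delta$ [10]. So the two closures are equal.

The sets $\Psi(\mathcal O_x)$ and $\Psi'(\mathcal O_{x'})$ are dense constructible subsets of this one irreducible variety, so they meet. Theorem 3.4 now applies. □

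### 4.2. Evaluating a moment

Expanding the power in (2), or integrating it on a grid, takes about $(mD)^N$ operations. This is again exponential in $d^2$. We avoid it by integrating by parts, in the spirit of the Griffiths–Dwork reduction used in [4].

**Lemma 4.3.** *Let $f=\sum_\nu c_\nu z^\nu$ be a polynomial of degree at most $D$ in $N$ independent standard Gaussian variables, where $D\ge2$. Then $\mathbb E f^m$ can be computed from the $c_\nu$ by a fixed sequence of $m^2D^{O(N)}$ additions and multiplications, with rational constants.*

**Proof.** Put $S=\sum_lz_l^{D+1}$. For a multi-index $\kappa$ and integers $p,q\ge0$, define

$$M(\kappa,p,q)=\mathbb E[z^\kappa f^pS^q].$$

We want $M(0,m,0)$. There are three cases.

1. If $p=0$, then $M(\kappa,0,q)$ is an integer independent of $f$.

2. If $p\ge1$ and every $\kappa_l<D$, we use
$$M(\kappa,p,q)=\sum_\nu c_\nu M(\kappa+\nu,p-1,q).$$

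3. Otherwise $z^\kappa=wz_l^D$ for some index $l$ and monomial $w$. The Gaussian identity $\mathbb E[\partial_lh]=\mathbb E[z_lh]$, applied to $h=wf^pS^{q+1}$, gives
$$(q+1)(D+1)\,M(\kappa,p,q)=\mathbb E\big[(z_lw-\partial_lw)f^pS^{q+1}\big]-p\,\mathbb E\big[w(\partial_lf)f^{p-1}S^{q+1}\big].$$
Both $z_lw-\partial_lw$ and $w\,\partial_lf$ have degree less than $|\kappa|$. Expanding them expresses the right side through values of $M$.

Cases 2 and 3 decrease $(p,|\kappa|)$ in lexicographic order, so the recursion terminates. Both preserve the inequalities

$$|\kappa|\le(N+1)D,\qquad |\kappa|+pD+q\le mD,$$

which hold at the start. The number of triples reached is therefore at most

$$(m+1)(mD+1)\binom{(N+1)D+N}{N}\le(m+1)(mD+1)(7D)^N.$$

We compute each value once, as a sum of at most $(D+1)^N+2$ summands. □

### 4.3. Proof of Theorem 2.3

Two patterns $x,x'\in X$ lie in the same $G$-orbit exactly when the lists $(x,a)$ and $(x',a)$ lie in the same $O(V)$-orbit. By Theorem 4.2, the $G$-invariant polynomials $x\mapsto F_\theta(x,a)$ therefore separate the orbits in $X$.

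Lemma 4.1, applied to $F_\theta(x,a)-F_\theta(x',a)$, selects $2\dim X+1$ of them which still separate all orbits. Their degree is at most $mD=(td)^{O(td)}$.

It remains to count operations. A term of size at most $n$ is a word of length $O(tn)$ in an alphabet of at most $st+k$ symbols. So (1) involves $(st)^{O(t^3d)}$ terms and multipliers, and for a fixed $\mathbf u$ it can be evaluated in $(std)^{O(t^3d)}$ operations.

Evaluate the sum inside (2) at every point of the grid $\{0,\dots,D\}^N$. Interpolation, which is a fixed linear map, gives its coefficients as a polynomial in $\mathbf u$. Lemma 4.3 then gives $F_\theta$ in a further $m^2D^{O(N)}=(td)^{O(td)}$ operations. We do this for each of the at most $2sd^t+1$ outputs.

Finally, replace each multiplication by two squaring nodes, and absorb the linear operations into the weights and thresholds. □

## 5. Example

The outputs in Theorem 2.3 have exponential degree. This cannot be avoided, as was shown for special linear groups in [8]. We give a direct example for our setting, using a periodicity argument of the kind found in [12].

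Let $V=\mathbb C^n$, so that $d=2n$. Let $a$ consist of the complex structure and the symmetric form associated with $\sum_ll\,|z_l|^2$. Its stabilizer $G$ is the group of diagonal unitary matrices. For $|\omega|=1$, let $x_\omega$ consist of the three tensors

$$\operatorname{Re}\sum_{l<n}z_lz'_l\overline{z''_{l+1}},\qquad \operatorname{Re}z_n,\qquad \operatorname{Re}(\bar\omega z_1).$$

An element $(g_1,\dots,g_n)\in G$ fixes the first two exactly when $g_{l+1}=g_l^2$ for all $l<n$ and $g_n=1$. It then sends $x_\omega$ to $x_{g_1\omega}$. With $q=2^{n-1}$, the patterns $x_\omega$ and $x_{\omega'}$ are thus equivalent exactly when $\omega^q=\omega'^q$.

On this family, an invariant of degree less than $q$ is a trigonometric polynomial of degree less than $q$ with period $2\pi/q$. It is therefore constant, and perfect discrimination requires degree at least $2^{d/2-1}$. The same holds for $O(d)$ acting on the lists $(x_\omega,a)$. For fixed $t$, the exponent in our degree bound is thus optimal to within a factor $O(\log d)$.

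## 6. Practical issues

A use proposed in [23] for a perfectly discriminating network is to classify a pattern by comparison with stored prototypes. In our construction this comparison is an algorithm in the ordinary sense.

**Corollary 6.1.** *Fix $t$. Given two patterns of $s$ tensors with integer entries of at most $L$ bits, one can decide whether they lie in the same $O(d)$-orbit in randomized time $(sd)^{O(d)}L^{O(1)}$. Equivalent patterns are always accepted, and inequivalent ones are rejected with probability at least $1/2$.*

**Proof.** For inequivalent patterns, $F_\theta(x)-F_\theta(x')$ is a non-zero polynomial in $\theta$ of degree at most $mD$. Choose the entries of $\theta$ independently and uniformly from $\{1,\dots,2^h\}$, where $h=\lceil\log_2(2mD)\rceil$. The difference is then non-zero with probability at least $1/2$ [20].

Evaluate both values exactly, as in Section 4.3. The constants in Lemma 4.3 are obtained by multiplying $N$ truncated power series, since $M(\kappa,0,q)$ is $q!$ times the coefficient of $\lambda^q$ in

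$$\prod_{l=1}^N\ \sum_{i\ge0}\mathbb E\big[z_l^{\kappa_l+i(D+1)}\big]\frac{\lambda^i}{i!}.$$

Each $M(\kappa,p,q)$ is the Gaussian mean of an integer polynomial of degree at most $mD(D+1)$. It is thus an integer of absolute value at most

$$\Big(1+\sum_\nu|c_\nu|\Big)^m N^{mD}\,\big(mD(D+1)\big)!.$$

All numbers in the computation therefore have $(sd)^{O(d)}L$ bits. □

The same bound holds for any group defined by integer tensors of bounded order, since these can be appended to both patterns. For example, take $V=\mathbb C^n\oplus\mathbb C^n\oplus\mathbb C^n$, and append the complex structure and the three projections. This decides equivalence of $n\times n\times n$ tensors with Gaussian integer entries under $U(n)^3$ in time $2^{O(n\log n)}L^{O(1)}$.

With the customary activation function we obtain approximate invariance, the goal stated in [23], at a size independent of the accuracy.

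**Corollary 6.2.** *For every bounded subset of $X$ and every $\varepsilon>0$, the network of Theorem 2.3 can be approximated to within $\varepsilon$ on that subset by a network of at most twice its size whose hidden nodes are logistic.*

**Proof.** The logistic function $\sigma$ has $\sigma''(1)\ne0$. As $\lambda\to0$,

$$\frac{\sigma(1+\lambda z)+\sigma(1-\lambda z)-2\sigma(1)}{\lambda^2\sigma''(1)}\longrightarrow z^2$$

uniformly on bounded sets. Make this replacement at every hidden node. Induction through the network shows that the outputs converge uniformly on the given subset. □

### 6.1. Limitations

The finite network is invariant as a whole, but it is not itself a GRN. Its size is still exponential, and we prove no lower bound on size and no bound on numerical conditioning. Defining $SO(d)$ or $SU(d)$ requires a tensor whose order grows with $d$, so Theorem 2.3 gives no improvement for those two families.

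## 7. Conclusions

Exact invariance and perfect discriminability under the orthogonal group, and under its subgroups defined by tensors of bounded order, can be achieved together by a finite network of size $2^{O(d\log d)}$. The same bound holds for the randomized time needed to compare two patterns.

Three facts account for the saving. A bounded number of generic vectors generate the space, except where a symmetry of the pattern prevents it. With a few spare vectors, they do so through terms of linear size. Finally, the average over these vectors can be computed exactly at a cost polynomial in the order of the moment. We do not know whether the factor $\log d$ can be removed from the exponent.

## Appendix A: Proof of Lemma 3.1

Put $\rho=t+1\ge5$, so that $b=2(\rho+2)$. The statement to be proved is as follows.

**Lemma 3.1.** *Let $K$ be a compact group of linear isometries of a Euclidean space $W$. There is a dense set of $\mathbf p\in W^b$ with the following property. Every $K$-invariant polynomial on $W^t$ is a polynomial in linear and quadratic forms on $W^t$ which are invariant under the stabilizer $K_{\mathbf p}$.*

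For a skew operator $Z$ on a space $Y$, write $\|Z\|_Y^2=-\operatorname{tr}_YZ^2$. The *index* of a compact simple Lie algebra $\mathfrak s$ on a real module $Y$ is the ratio $\|Z\|_Y^2/\|\operatorname{ad}Z\|^2$. It is independent of the non-zero element $Z\in\mathfrak s$, and it is additive over direct sums. We use two published results.

**(I)** Suppose that $\mathfrak s$ acts non-trivially on $Y$ with index less than $1/5$. Then $\mathfrak s$ can be identified with $\mathfrak{so}(r)$, $\mathfrak{su}(r)$ or $\mathfrak{sp}(r)$ so that $\mathfrak sY$ is a sum of $n$ copies of the standard module $\mathbb D^r$, where $\mathbb D=\mathbb R$, $\mathbb C$ or $\mathbb H$. The index is $n/(r-2)$, $n/r$ or $n/(r+1)$ respectively.

This is read from the table of irreducible modules of small index in [2]. The half-spin modules of $\mathfrak{so}(8)$ have index $1/6$ and become standard under triality. All other non-standard modules have index at least $1/5$, the value for the spin module of $\mathfrak{so}(7)$.

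**(II)** For $SO(r)$, $SU(r)$ or $Sp(r)$ acting on fewer than $r$ vectors of $\mathbb D^r$, the real polynomial invariants are generated by the real components of the Hermitian products of those vectors [22].

The first step is the index argument of Andreev, Vinberg and Elashvili [2].

**Lemma A.1.** *Let $K\le O(Y)$ be compact, and suppose that every simple ideal of its Lie algebra $\mathfrak k$ has index at least $1/\rho$ on $Y$. Then a generic point of $Y^{\rho+2}$ has trivial stabilizer.*

**Proof.** Let $y\in Y^{\rho+1}$ lie on an orbit of maximal dimension; such points are dense. Let $Z$ belong to the Lie algebra $\mathfrak k_y$ of its stabilizer. By the slice theorem, $Z$ acts trivially on the normal space to the orbit. The tangent space is $\mathfrak k/\mathfrak k_y$. Hence

$$(\rho+1)\|Z\|_Y^2=\|Z\|^2_{\mathfrak k/\mathfrak k_y}\le\|\operatorname{ad}Z\|^2\le\rho\|Z\|_Y^2.$$

The last inequality holds because the centre and the simple ideals are mutually orthogonal for both trace forms. So $Z=0$, and the stabilizer of $y$ is finite.

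One further vector, chosen outside the fixed subspaces of its non-identity elements, makes the stabilizer trivial. The points with trivial stabilizer thus form a dense semialgebraic set, whose complement lies in a proper algebraic subset. □

**Proof of Lemma 3.1.** Call a simple ideal of the Lie algebra of $K$ *thin* if its index on $W$ is less than $1/\rho$. The thin ideals $\mathfrak s_1,\mathfrak s_2,\dots$ generate a connected normal subgroup $S$ of $K$. By (I), we may identify $W_i=\mathfrak s_iW$ with the space of $r_i\times n_i$ matrices over some $\mathbb D_i$. In each of the three cases $\rho n_i\le r_i$.

1. *The spaces $W_i$ are mutually orthogonal.* Otherwise some $\mathfrak s_l$ with $l\ne i$ acts non-trivially on $W_i$. It then embeds in the Lie algebra of skew-Hermitian $n_i\times n_i$ matrices over $\mathbb D_i$, so $\dim\mathfrak s_l<\dim\mathfrak s_i$. But now $W_i\cap W_l\ne0$, so $\mathfrak s_i$ acts non-trivially on $W_l$. This gives the opposite inequality, a contradiction.

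2. *The invariants of $S$.* Let $W_0$ be the fixed space of $S$. Let
$$\mathcal B=\bigoplus_i\operatorname{Mat}(n_i,\mathbb D_i)$$
be the algebra of operators on $W_0^\perp$ which commute with $S$, extended by zero on $W_0$. Since $tn_i<r_i$, statement (II) shows that the $S$-invariant polynomials on $W^t$ are generated by the forms
$$\langle w,v_l\rangle\quad(w\in W_0),\qquad \langle Bv_l,v_{l'}\rangle\quad(B\in\mathcal B).\tag{5}$$
Every $K$-invariant polynomial is therefore a polynomial in these forms.

3. *The action on these forms.* The group $K$ acts orthogonally on $Y=W_0\oplus\mathcal B$, by conjugation on the second summand, and $S$ acts trivially.

   A simple ideal which is not thin commutes with $S$. If it annihilates $W_0^\perp$, its index on $W_0$ is at least $1/\rho$. Otherwise it embeds in $\mathcal B$, which then contains its adjoint module, and its index on $Y$ is at least $1$. So Lemma A.1 applies to the image of $K$ in $O(Y)$.

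4. *The choice of $\mathbf p$.* Define $\pi:W^2\to Y$ by sending $(v,v')$ to the pair consisting of the orthogonal projection of $v$ onto $W_0$ and that of the operator $vv'^{\mathrm T}$ onto $\mathcal B$. This polynomial map is $K$-equivariant.

   Its component in $\operatorname{Mat}(n_i,\mathbb D_i)$ is a fixed non-zero multiple of $v_i'^*v_i$, where $v_i$ and $v_i'$ are the components of $v$ and $v'$ in $W_i$. Since $n_i\le r_i$, the map $\pi$ is onto.

   Applying $\pi$ to $\rho+2$ pairs gives a surjective polynomial map $W^b\to Y^{\rho+2}$. A generic $\mathbf p\in W^b$ is therefore sent to a point whose stabilizer in the image of $K$ is trivial. For such $\mathbf p$, the group $K_{\mathbf p}$ acts trivially on $Y$, and so fixes all the forms (5). □

## References

[1] T. Amir, S.J. Gortler, I. Avni, R. Ravina and N. Dym, Neural injective functions for multisets, measures and graphs via a finite witness theorem, in: Proceedings of NeurIPS (2023).

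[2] E.M. Andreev, E.B. Vinberg and A.G. Elashvili, Orbits of greatest dimension in semi-simple linear Lie groups, Funct. Anal. Appl. 1 (1967) 257–261.

[3] M. Ben-Or and R. Cleve, Computing algebraic formulas using a constant number of registers, SIAM J. Comput. 21 (1992) 54–58.

[4] A. Bostan, P. Lairez and B. Salvy, Creative telescoping for rational functions using the Griffiths–Dwork method, in: Proceedings of ISSAC (2013).

[5] Z. Chen, J.A. Grochow, Y. Qiao, G. Tang and C. Zhang, On the complexity of isomorphism problems for tensors, groups, and polynomials III: actions by classical groups, in: Proceedings of ITCS (2024).

[6] J. Chizewer, S. Everett, D. Mithal and Y. Qiao, Random tensor isomorphism under orthogonal and unitary actions, arXiv:2603.27128 (2026).

[7] H. Derksen, Polynomial bounds for rings of invariants, Proc. Amer. Math. Soc. 129 (2001) 955–963.

[8] H. Derksen and V. Makam, An exponential lower bound for the degrees of invariants of cubic forms and tensor actions, Adv. Math. 368 (2020).

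[9] N. Dym and S.J. Gortler, Low-dimensional invariant embeddings for universal geometric learning, Found. Comput. Math. 25 (2025).

[10] J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, Theoret. Comput. Sci. 24 (1983) 239–277.

[11] R. Hermann and A.J. Krener, Nonlinear controllability and observability, IEEE Trans. Automat. Control 22 (1977) 728–740.

[12] S. Hordan, H. Derksen, M. Petrache and N. Dym, Degree bounds for separating polynomial and neural invariants for point clouds, arXiv:2610.26612 (2026).

[13] G. Ivanyos, E. Mendoza, Y. Qiao, X. Sun and C. Zhang, Faster isomorphism testing of $p$-groups of Frattini class 2, in: Proceedings of FOCS (2024).

[14] R. Kondor and S. Trivedi, On the generalization of equivariance and convolution in neural networks to the action of compact groups, in: Proceedings of ICML (2018).

[15] D. Luna and R.W. Richardson, A generalization of the Chevalley restriction theorem, Duke Math. J. 46 (1979) 487–496.

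[16] V. Lysikov and M. Walter, Complexity theory of orbit closure intersection for tensors: reductions, completeness, and graph isomorphism hardness, arXiv:2411.04639 (2024).

[17] R.A.E. Mendes and M. Radeschi, Applications of foliation theory to invariant theory, arXiv:2012.07914 (2020).

[18] C. Procesi, The invariant theory of $n\times n$ matrices, Adv. Math. 19 (1976) 306–381.

[19] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, J. Symbolic Comput. 13 (1992) 255–299.

[20] J.T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, J. ACM 27 (1980) 701–717.

[21] J. Shawe-Taylor, Symmetries and discriminability in feedforward network architectures, IEEE Trans. Neural Networks 4 (1993) 816–826.

[22] H. Weyl, The Classical Groups (Princeton University Press, Princeton, 1939).

[23] J. Wood and J. Shawe-Taylor, Representation theory and invariant neural networks, Discrete Appl. Math. 69 (1996) 33–60.

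[24] D. Yarotsky, Universal approximations of invariant maps by neural networks, Constr. Approx. 55 (2022) 407–474.
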